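\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\Stable}{\mathsf{Stable}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\kk}{\mathbf{k}}

\title{Exact Expressive Power of Transformers with Inexact Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With polynomial padding and polylogarithmic looping, transformers recognize exactly the class $\NC$. The known constructions depend on exact coincidences among the weights, which a learner has no reason to hit. How much of this power survives if every weight may be wrong by a constant that does not shrink with the input length? We show that all of $\NC$ survives. For each language in $\NC$, there is an \emph{open set} of weights for a single looped layer of width 18 such that every member recognizes the language at every length. The model uses causal averaging hard attention, ordinary RMS pre-norm, relative position biases, and a two-bit position encoding. The obstacle is that the weight errors are polynomially larger than the score gaps needed for retrieval. We overcome it by having the transformer spend padding and loops on calibrating its own attention at inference time. Every language in $\AC^d$, $d\ge1$, is recognized in this way with $O(\log^{d+1}n)$ loops. It follows that a random transformer, conditioned on fitting the short strings of a language, can generalize to all lengths with probability tending to one if and only if the language is in $\NC$. Padding alone does not suffice: with $o(\sqrt{\log n})$ loops and any amount of padding, almost no weights recognize even the copy language.
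\end{abstract}

\section{Introduction}

Padding a transformer's input with blank tokens \citep{pfau} and looping its layers both add computation at inference time without sequential decoding. \citet{ms} determined what they buy: polynomial padding and $O(\log^d n)$ loops give exactly uniform $\TC^d$, so polylogarithmic looping gives exactly $\NC$. \citet{london} and \citet{svete} established related characterizations for other choices of attention, width, precision, and uniformity. Each of these results supplies one weight setting per language, or one per language and length. \citet{ms} leave open how far transformers can \emph{learn} to use such resources. A more basic question comes first. Do the weights that realize this power occupy any volume at all?

The evidence from fixed depth suggests that they do not. Constructions of constant width count by making attention scores tie exactly, and they retrieve by exploiting score gaps of size $1/\mathrm{poly}(n)$. A fixed error in the weights breaks both mechanisms on long inputs. For softmax attention, \citet{hahn} show that solutions to parity are sharp, and \citet{kover} show that almost every weight setting eventually fails on it. \citet{zhu} study the volume of exact solutions in connection with length generalization. In the framework of \citet{huang}, parity and copying with repeated tokens fall outside the class for which length generalization is guaranteed. \citet{liu} do prove that random weights are almost surely universal, but with an input embedding computed from those weights.

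Our first contribution shows that looping reverses this picture. Call a transformer \emph{stable} if it stays correct at all lengths when all of its parameters, including the zero ones, move within a fixed open ball. We prove that stable transformers with polynomial padding and polylogarithmic looping recognize exactly $\NC$ (Theorems~\ref{thm:main} and~\ref{thm:nc}).\footnote{Compared with \citet{ms}, our model drops masked pre-norm and adds relative position biases and a position encoding with four values. See Section~\ref{sec:prelim}.} Parity, copying, directed reachability, and every context-free language need only $O(\log^2 n)$ loops. To our knowledge, no set of positive measure was previously known to solve any of these problems at all lengths with constant width and polylogarithmic depth.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Loops & Exact weights \citep{ms} & Open set of weights\\
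\midrule
$O(1)$ & $\TC^0$ & cannot copy (Proposition~\ref{prop:lower})\\
$O(\log^d n)$, $d\ge2$ & $\TC^d$ & between $\AC^{d-1}$ and $\AC^d$\\
polylogarithmic & $\NC$ & $\NC$ (Theorem~\ref{thm:nc})\\
\bottomrule
\end{tabular}
\caption{Expressive power with polynomial padding.}
\end{table}

It is easy to protect a constant number of bits per position from weight errors. This gives a cellular automaton, which needs linear time to move information across the input. The difficulty is long-range retrieval: one head of constant dimension must distinguish polynomially many addresses, while errors of constant size shift every key and query by an unknown amount. We never correct these errors. Instead, we generate keys by a contracting process whose outputs remain in \emph{convex position} under every small perturbation, so that each key is still singled out by some query. Padding lets us try all queries in parallel. A short sequence of tests then tells each block of padding which key its query happens to select, and the block takes on a role in the circuit accordingly.

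Several ingredients come from other areas. Storing digits by contraction follows \citet{siegelmann}. Our keys are a Cantor-set version of the corner-cutting curves of \citet{derham}. Our queries use redundant digits to cover a region robustly, as in blenders \citep{bonatti} and in analog-to-digital conversion with imperfect components \citep{daubechies}.

Our second contribution concerns learning. A \emph{random interpolator} is a network drawn from the initialization distribution conditioned on fitting the training data \citep{chiang,buzaglo}. We show that the languages on which random interpolators can generalize from short strings to all lengths are exactly those in $\NC$ (Theorem~\ref{thm:learn}). Finally, we show that stable transformers need polylogarithmically many loops even to copy, however much padding they have.

Taken together, these results give looping and padding a second role. Besides enlarging the set of computable languages, they let a model compensate for the imprecision of its own parameters.

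\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the sup norm and $\|\cdot\|$ for the induced norm on linear and bilinear maps. Two maps are \emph{$\eta$-close} if their difference and its first two derivatives have norm at most $\eta$ throughout the domain.

\subsection{Averaging-Hard-Attention Transformers}

Positions $0,\dots,N$ hold a start token, the input $w\in\Sigma^n$, and $N-n$ blanks. Each sublayer reads the residual vector $h_i$ through RMS pre-norm, $z_i=h_i/\sqrt{h_i\cdot h_i+\varepsilon_0}$, where $\varepsilon_0>0$ is a fixed rational. Gains are absorbed into the matrices that follow.

\begin{definition}[Layer]
An attention head has matrices $Q,K,V$ and biases $\beta_0,\dots,\beta_3$. At position $i$, it gives each $j\le i$ the score
\[
(Qz_i)\cdot(Kz_j)+\beta_{\min(i-j,3)}
\]
and returns the average of $Vz_j$ over the maximizers. A \emph{layer} first adds to $h_i$ a linear function of the outputs of its heads. It then renormalizes and adds $U\,\mathrm{ReLU}(Wz_i)$.
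\end{definition}

The biases are a four-bucket version of those of \citet{raffel}. For absolute positions we use binary numerals, written along the sequence so that the width stays constant. They resemble the index hints of \citet{zhou} and do not depend on the language.

\begin{definition}[Labels]
Let $B=\lceil\log_2N\rceil$. Cut positions $1,2,\dots$ into \emph{blocks} of length $B$, numbered from $0$, and spell each block's $B$-bit numeral across it. The \emph{label} of a position consists of its bit and a flag saying whether it begins a block.
\end{definition}

Initially, $h_i$ is the sum of a token embedding and, for $i\ge1$, a label embedding. A fixed stack of layers is applied $T$ times, and the output is the sign of a linear function of $h_N$. An \emph{architecture} fixes all dimensions. Its weight vector $\theta$ lists every entry of every embedding, matrix, bias, and readout.

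\subsection{Stable Recognition}

In a \emph{noisy run}, an adversary may add an error of at most $1/N$ to each attention score, each coordinate of each sublayer output, and the readout. The exact run is a special case. In the \emph{rounded run}, the weights and the result of each operation are rounded down to multiples of $2^{-2B}$. This is a log-precision model. As in \citet{ms}, a normalization or an attention average counts as one operation.

\begin{definition}[Stability]
The \emph{schedule} $(k,d)$ uses $N=(n+2)^k$ and $T=kB^d$ on inputs of length $n$. A language $L$ is in $\Stable^d$ if there are an architecture, an integer $k$, and a nonempty open set $\Theta$ of weights such that, for every $\theta\in\Theta$ and every input $w$, every noisy run with schedule $(k,d)$ decides whether $w\in L$. We let $\Stable^*=\bigcup_d\Stable^d$.
\end{definition}

The essential point is that $\Theta$ does not depend on $n$.

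\subsection{Circuit Complexity}\label{sec:circuits}

All circuit classes are $\FO$-uniform. Recall that $\AC^d\subseteq\TC^d\subseteq\AC^{d+1}$ and $\NC=\bigcup_d\AC^d$. Also, $\AC^d$ consists of the languages defined by a first-order quantifier block iterated $O(\log^dn)$ times \citep[Theorem~5.22]{immerman}.

Let $L\in\AC^d$ with $d\ge1$. The strings of $L$ followed by any number of blanks also form a language in $\AC^d$. Unrolling its quantifier block gives an integer $c$ and circuits $C_\ell$ with the following properties.
\begin{enumerate}
\item $C_\ell$ decides $L$ on all $w$ with $|w|<2^\ell$. For each position $i<2^\ell$ and each letter of $\Sigma$, an input gate says whether $w$ has that letter at $i$.
\item The other gates are NOT and unbounded OR, and the depth is at most $c\ell^d$.
\item Gates have names in $\{\pm1\}^{c\ell}$. An input gate is named by its position and letter. Given $\ell$, a one-tape machine decides gate types, wires, and the identity of the output gate in space $O(\ell)$ and time $O(\ell^2)$.
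\end{enumerate}
Indeed, a non-input gate is named by an iteration number, a subformula, and the values of finitely many variables. Checking a wire only requires comparing or incrementing these fields, or looking up one of their bits.

\section{Perturbed Transformers Simulate Cellular Automata}

We first set up the part of the computation that is protected by constant margins. Each position holds one of finitely many states and an analog \emph{register} $a=(a_1,a_2)\in[-3,3]^2$. Let $\Gamma=\frac18\mathbb Z^2\cap[-2,2]^2$. There are three kinds of \emph{register rule}:
\begin{align*}
\text{reset:}&\quad a\mapsto0,\\
\text{key digit }b\in\{\pm1\}:&\quad a\mapsto\bigl(a_1/8+b,\ \ ba_1/16+a_2/32\bigr),\\
\text{query digit }v\in\Gamma:&\quad a\mapsto a/8+v.
\end{align*}
Each rule is affine, has Lipschitz constant at most $1/8$, and maps $[-4,4]^2$ into $[-3,3]^2$.

A single head, the \emph{probe}, carries all long-range communication. Every state has a \emph{mode}, which sets the intended key and query of this head:
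\begin{center}
\begin{tabular}{lccccc}
\toprule
Mode & start & idle & send & listen & accept\\
\midrule
Key & $(0,0,0)$ & $(0,0,-1)$ & $(a_1,1,-a_2)$ & $(0,0,-1)$ & $(0,0,1)$\\
Query & $(0,-5,1)$ & $(0,-5,1)$ & $(0,-5,1)$ & $(a_1,a_2,1)$ & $(0,-5,1)$\\
\bottomrule
\end{tabular}
\end{center}
We say that a position \emph{hears} if position $0$ is not the unique maximizer of its probe scores. With exact weights, a listener thus asks whether the register of any earlier sender lies in a chosen half-plane.

\begin{definition}[Probe automaton]
A \emph{probe automaton} is a finite set of states with modes, together with a transition function. The function takes the states at $i-2,i-1,i$ and a bit saying whether $i$ hears. It returns the new state of $i$ and a register rule. The new register of $i$ is that rule applied to the register of $i-1$. Negative positions are read as $0$. Position $0$ always resets and is always in the unique start state, which occurs nowhere else. Every other position begins in an idle state recording its token and label.
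\end{definition}

We represent state $\sigma$ and register $a$ by a vector $E(\sigma,a)\in\R^{18}$. Ten coordinates hold the state's number, the register, a flag for the start state, the key, and the query. The other eight are zero. The map $E(\sigma,\cdot)$ is affine, and its linear part has norm $1$. We write $\reg(x)$ for the register coordinates of $x$, and for a small $\varepsilon>0$ we define the convex sets
\[
X_\sigma=\{E(\sigma,a)+y:\ |a|\le3,\ |y|\le\varepsilon\}.
\]

\begin{lemma}[Realization]\label{lem:realize}
For every probe automaton there is $\varepsilon\in(0,1/100]$ such that, for every $\eta\in(0,\varepsilon/2]$, there are a one-layer architecture of width $18$ with six heads, a vector $o$, a constant $C_0\ge1$, and a nonempty open set $\Theta$ with the following property. Each $\theta\in\Theta$ determines maps $F_{\sigma\sigma'\sigma''}$, $\qq$, and $\kk$ such that, in every noisy run with $N\ge C_0/\eta$, the vectors $x_i=h_i-o$ satisfy:
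\begin{enumerate}
\item[(a)] At every step, $x_i\in X_{\sigma_i}$, where the states $\sigma_i$ follow the automaton. The output is positive if $\sigma_N$ is accepting and negative if it is idle.
\item[(b)] If $i$ does not hear, its next vector is within $C_0/N$ of
\[
F_{\sigma_{i-2}\sigma_{i-1}\sigma_i}(x_{i-2},x_{i-1},x_i,x_0).
\]
On the corresponding product of sets $X_\sigma$, this map is $\eta$-close to $E(\sigma^+,f(\reg(x_{i-1})))$, where $\sigma^+$ and $f$ are the state and rule returned by the transition.
\item[(c)] Probe scores are within $1/N$ of $\qq(x_i)\cdot\kk(x_j)+\beta_{\min(i-j,3)}$, where $\qq$ and $\kk$ are $\eta$-close to the query and key coordinates. Accepting positions score above position $0$. Idle and listening positions score below it, as do senders unless $i$ is listening.
\end{enumerate}
Any sufficiently large feedforward width will do.
\end{lemma}

\begin{proof}[Proof Sketch]
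Heads with relative biases fetch the neighboring states. The feedforward sublayer is affine on each of finitely many separated slabs, one per transition. A large offset $o$ makes normalization almost linear. All ReLUs and all local heads operate with constant margins, so the layer depends smoothly on its weights and inputs. The full proof is in Appendix~\ref{app}.
\end{proof}

To remove the asymmetry of causal masking, we work in a moving frame: \emph{cell} $i$ at time $t$ is position $i+t$. A cell's next state depends on its own state and those of its two neighbors, and it keeps its own register. We therefore have an ordinary two-way cellular automaton. What a listening cell hears is delivered to its left neighbor.

\section{Perturbed Attention Can Address Polynomially Many Keys}\label{sec:address}

Lemma~\ref{lem:realize} controls keys and queries only up to the constant $\eta$. We now extract from it polynomially many distinguishable addresses.

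Fix $\theta\in\Theta$. In this section the constants in $O(\cdot)$ are absolute, and $\eta$ is small enough for the numerical inequalities below. Let $\lambda$ be a large integer, put $D=6\lambda$, and assume $N\ge7^D$. A \emph{key word} is an element $g\in\{\pm1\}^\lambda$. A \emph{query word} is an element of $\Gamma^{3\lambda+1}$, written $ve$ with $v\in\Gamma^{3\lambda}$ and $e\in\Gamma$.

\subsection{Keys and Queries Are Repeatable}

A word $u=u_1u_2\cdots$ is loaded by moving its digits at unit speed along otherwise empty cells into a designated cell, the \emph{port}. The port absorbs them in reverse order, so $u_1$ arrives last. That digit carries a tag telling the port to send or listen.

\begin{definition}[Firing]\label{def:fire}
A port \emph{fires} $u$ at time $t\ge2D$ if the following hold.
\begin{enumerate}
\item For $0\le j\le D$, the states at time $t-j$ of the cells within distance $j$ of the port depend only on $j$, the kind of word, and its first $j$ digits. For $j\ge1$, none of these cells hears.
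\item In the step from $t-j$ to $t-j+1$, the port applies the rule for $u_j$, or resets if there is no such digit. The other cells within distance $j-1$ reset.
\item At time $t$, the port sends if $u$ is a key word and listens if it is a query word.
\end{enumerate}
\end{definition}

Position $0$ sees only itself. By Lemma~\ref{lem:realize}(b), its update is a contraction, with a fixed point $x_*$ within $\eta$ of $E(\mathrm{start},0)$.

Let $\Omega_j$ be the product of the sets $X_\sigma$ over the cells within distance $j$ of the port at time $t-j$. It is convex and has diameter at most $7$. Let $\iota_j(a)\in\Omega_j$ be the point in which the port has its ideal vector with register $a$, and every other cell has its ideal vector with register $0$. Applying the maps of Lemma~\ref{lem:realize}(b) cell by cell, with $x_0=x_*$, gives $F_j:\Omega_j\to\Omega_{j-1}$. Because we use the sup norm,
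\begin{equation}\label{eq:close}
F_j\ \text{ is $\eta$-close to }\ \xi\mapsto\iota_{j-1}\bigl(A_j\,\reg(\xi)+c_j\bigr),
\end{equation}
where $\reg(\xi)$ is the port's register and $a\mapsto A_ja+c_j$ is the port's rule. In particular, $\|\mathrm dF_j\|\le1/7$. Note that \emph{$\Omega_j$ and $F_1,\dots,F_j$ depend only on the first $j$ digits of the word.}

Define a reference orbit and its ideal registers by
\[
\xi_D(u)=\iota_D(0),\quad \xi_{j-1}(u)=F_j(\xi_j(u)),\qquad
a^D(u)=0,\quad a^{j-1}(u)=A_ja^j(u)+c_j.
\]
By \eqref{eq:close} and induction,
\begin{equation}\label{eq:track}
|\xi_j(u)-\iota_j(a^j(u))|\le2\eta .
\end{equation}
For key words, the rules also give
\begin{equation}\label{eq:box}
|a^j_1|\le8/7,\qquad |a^j_2|\le1/13 .
\end{equation}
For a key word $g$ and a query word $ve$, put
\[
\kappa(g)=\kk(\xi_0(g))-\kk(x_*),\qquad m(ve,g)=\qq(\xi_0(ve))\cdot\kappa(g),\qquad \zeta=9^{-3\lambda}/20 .
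\]
Then $\kappa(g)=(a^0_1,1,-a^0_2)+O(\eta)$. The number $m(ve,g)$ is the advantage of a sender over position $0$. It depends on $\theta$ in a way the automaton does not know, but it is essentially the same every time it is used.

\begin{lemma}[Repeatability]\label{lem:repeat}
Suppose that a port fires $ve$, that no position is accepting, and that every earlier sender is at least three positions away and is firing a key word. If $\lambda$ is large enough in terms of $C_0$, then the port hears if one of these key words has $m(ve,g)>\zeta$. It does not hear if all of them have $m(ve,g)<-\zeta$.
\end{lemma}

\begin{proof}
From time $D$ on, $|x_0-x_*|=O(C_07^{-D})$. For any port firing a word $u$, let $\Delta_j$ be the distance between $\xi_j(u)$ and the actual vectors of the corresponding cells. Then $\Delta_D\le7$ and $\Delta_{j-1}\le\Delta_j/7+O(C_07^{-D})$, so $\Delta_0=O(C_07^{-D})$. The senders and position $0$ share the bias $\beta_3$. Hence a sender's actual advantage is $m(ve,g)+O(C_049^{-3\lambda})$, and this error is below $\zeta$ for large $\lambda$. By Lemma~\ref{lem:realize}(c), no other position competes.
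\end{proof}

\subsection{Pulling Back a Score}

To compare two words that share their first $j$ digits, we pull a score back through $F_1,\dots,F_j$ and rescale it. The next lemma says that the error then stays $O(\eta)$, however large $j$ is. The reason is that each step shrinks curvature by a factor of $49$, while we rescale by at most $40$.

The \emph{slope} of a map $\psi$ from $\Omega_j$ to $\R$ or $\R^2$ is the derivative of $\psi\circ\iota_j$ at $0$. Call $\psi$ \emph{flat} if $\|\mathrm d\psi\|\le20$ and $\|\mathrm d^2\psi\|\le5000\eta$ on $\Omega_j$. If $\psi$ is flat with slope $J$, then Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\psi(\xi)=\psi(\iota_j(0))+Ja+O(\eta)\qquad\text{whenever }|a|\le3\text{ and }|\xi-\iota_j(a)|\le2\eta .
\end{equation}

\begin{lemma}[Pullback]\label{lem:pull}
Let $\psi$ be flat on $\Omega_{j-1}$ with slope $J$. Then $\psi\circ F_j$ has slope $J'=JA_j+O(\eta)$. Moreover, $G\,\psi\circ F_j$ is flat for every scalar or square matrix $G$ with $\|G\|\le40$ and $\|GJ'\|\le10$.
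\end{lemma}

\begin{proof}
Flatness gives $\mathrm d\psi=\mathrm d\psi(\iota_{j-1}(0))+O(\eta)$ on $\Omega_{j-1}$. By \eqref{eq:close} and the chain rule,
\[
\mathrm d(\psi\circ F_j)=JA_j\,\reg(\cdot)+O(\eta)
\]
everywhere on $\Omega_j$. This gives the slope. It also bounds the derivative of $G\,\psi\circ F_j$ by $10+O(\eta)\le20$. Finally,
\[
\|\mathrm d^2(G\,\psi\circ F_j)\|\le\|G\|\bigl(\|\mathrm d^2\psi\|\,\|\mathrm dF_j\|^2+\|\mathrm d\psi\|\,\|\mathrm d^2F_j\|\bigr)
\le40\Bigl(\frac{5000\eta}{49}+20\eta\Bigr)\le5000\eta.\qedhere
\]
\end{proof}

\subsection{Every Key Can Be Singled Out}

Let $\gamma=40^{-\lambda}$, so that $\zeta<\gamma/2$.

\begin{lemma}[Convex Position]\label{lem:convex}
For every key word $g$ there is $(s,t)\in[-2,2]^2$ such that $(s,t,1)\cdot\kappa(g)\ge\gamma$, while $(s,t,1)\cdot\kappa(g')\le-\gamma$ for all $g'\ne g$.
\end{lemma}

\begin{proof}
For $s\in[-2,2]$, let $t(s)$ solve $(s,t(s),1)\cdot\kappa(g)=0$. It is continuous in $s$, and \eqref{eq:box} gives $|t(s)|\le\frac87|s|+\frac1{13}+O(\eta)$. The function
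\[
\varphi(\xi)=(s,t(s),1)\cdot(\kk(\xi)-\kk(x_*))
\]
has slope $(s,-1)+O(\eta)$. Rescaling it by $1+O(\eta)$ gives a flat $\psi_0$ with slope $(s_0,-1)$, where $s_0=s+O(\eta)$.

\underline{Choosing $s$.} Use the maps $F_j$ of the word $g$. Suppose that $\psi_{j-1}$ is flat with slope $(s_{j-1},-1)$ and that $|s_{j-1}|\le1$. By Lemma~\ref{lem:pull}, $\psi_{j-1}\circ F_j$ has slope $(s_{j-1}/8-g_j/16,\,-1/32)+O(\eta)$. Rescaling by $32+O(\eta)$ gives a flat $\psi_j$ with slope $(s_j,-1)$, where
\begin{equation}\label{eq:slope}
s_j=4s_{j-1}-2g_j+O(\eta).
\end{equation}
Each $s_j$ is continuous in $s$ wherever it is defined. There is a closed interval $I_0$ that $s_0$ maps onto $[-1,1]$. If $s_{j-1}$ maps $I_{j-1}$ onto $[-1,1]$, then by \eqref{eq:slope}, $s_j$ takes values both below $-1$ and above $1$ on $I_{j-1}$. So it maps some closed subinterval $I_j$ onto $[-1,1]$. Choose $s\in I_\lambda$. Then $|s_j|\le1$ for all $j\le\lambda$, and \eqref{eq:slope} implies
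\[
g_js_{j-1}\ge\tfrac14-O(\eta)\qquad(1\le j\le\lambda).
\]
By construction, $\varphi\circ F_1\circ\cdots\circ F_j=\alpha_j\psi_j$ with $\alpha_j\ge40^{-j}/2$.

\underline{Separating $g'$.} Let $j$ be the first index at which $g'$ differs from $g$. The two words share $F_1,\dots,F_{j-1}$. Write $a=a^{j-1}(g)$ and $a'=a^{j-1}(g')$. By \eqref{eq:box}, we have $g_j(a_1-a'_1)\ge2-\frac27$ and $|a_2-a_2'|\le\frac2{13}$. By \eqref{eq:track} and \eqref{eq:taylor},
\begin{align*}
\varphi(\xi_0(g))-\varphi(\xi_0(g'))
&=\alpha_{j-1}\bigl(s_{j-1}(a_1-a_1')-(a_2-a_2')+O(\eta)\bigr)\\
&\ge\alpha_{j-1}\bigl(\tfrac37-\tfrac2{13}-O(\eta)\bigr)\ \ge\ \alpha_{j-1}/4\ \ge\ 5\gamma .
\end{align*}
Since $\varphi(\xi_0(g))=0$ and every key word has $\kappa_2\in[0.9,1.1]$, taking $t=t(s)+2\gamma$ gives both inequalities. Since $|s|\le1+O(\eta)$, we also have $|t|\le2$.
\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
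For every key word $g$ there is $v\in\Gamma^{3\lambda}$ such that, for all $e\in\Gamma$, we have $m(ve,g)>\zeta$, while $m(ve,g')<-\zeta$ for all $g'\ne g$.
\end{lemma}

\begin{proof}
Take $(s,t)$ from Lemma~\ref{lem:convex} and let $\varphi=(\qq_1-s\qq_3,\ \qq_2-t\qq_3)$. Its slope is $I+O(\eta)$. Multiplying by the inverse of the slope gives a flat $\psi_0$ with slope $I$.

We choose digits $v_j$ and flat maps $\psi_j$ of slope $I$ inductively, keeping $p_j=-\psi_j(\iota_j(0))$ within distance $1/8$ of $\Gamma$. This holds at first, since $p_0=(s,t)+O(\eta)$. Given $p_{j-1}$, choose $v_j\in\Gamma$ with $|p_{j-1}-v_j|\le1/8$. This determines $F_j$. By Lemma~\ref{lem:pull}, the slope of $\psi_{j-1}\circ F_j$ has an inverse $G_j=8I+O(\eta)$, and $\psi_j=G_j\,\psi_{j-1}\circ F_j$ is flat. By \eqref{eq:close} and \eqref{eq:taylor},
\[
p_j=8(p_{j-1}-v_j)+O(\eta).
\]
So $|p_j|\le2$, and the induction continues.

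For any last digit $e$, equations \eqref{eq:track} and \eqref{eq:taylor} give $|\psi_{3\lambda}(\xi_{3\lambda}(ve))|\le5$. Since $\|G_j^{-1}\|\le1/7$, it follows that $|\varphi(\xi_0(ve))|\le10\cdot7^{-3\lambda}$. Evaluating $\qq$ and $\varphi$ at $\xi_0(ve)$, we have for every key word $g'$
\[
m(ve,g')=\qq_3\,\bigl((s,t,1)\cdot\kappa(g')\bigr)+\varphi\cdot(\kappa_1(g'),\kappa_2(g')).
\]
Here $\qq_3\ge0.9$, and the last term has magnitude at most $30\cdot343^{-\lambda}\le\gamma/4$. So $m(ve,g')$ has the sign given by Lemma~\ref{lem:convex} and magnitude at least $\gamma/2>\zeta$.
\end{proof}

Lemma~\ref{lem:cover} does not say which $v$ works. An arbitrary $v$ may place a key so close to its threshold that the outcome varies from one firing to the next. The last digit $e$ lets us test for this.

\begin{lemma}[Guard Band]\label{lem:guard}
For every $v\in\Gamma^{3\lambda}$ and every key word $g$:
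\begin{enumerate}
\item[(a)] If $m(ve,g)\le\zeta$ for all $e\in\{\pm2\}^2$, then $m(ve,g)<-\zeta$ for all $e\in\Gamma$ with $|e|\le1$.
\item[(b)] If $m(ve,g)\ge-\zeta$ for all $e\in\{\pm1\}^2$, then $m(v0,g)>\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\qq(\cdot)\cdot\kappa(g)$ has slope $(\kappa_1,\kappa_2)+O(\eta)$, of norm at least $1/2$. Rescaled to have slope of norm $1$, it is flat. Apply Lemma~\ref{lem:pull} $3\lambda$ times, each time rescaling by a factor of at most $9$ to restore norm $1$. Since $a^{3\lambda}(ve)=e$, equations \eqref{eq:track} and \eqref{eq:taylor} give a number $\mu$, a row vector $J$ with $|J_1|+|J_2|=1$, and a scale $\alpha\ge9^{-3\lambda}/2=10\zeta$ such that
\[
|m(ve,g)-\mu-\alpha Je|\le\alpha/10\qquad\text{for all }e\in\Gamma .
\]
In case (a), some $e\in\{\pm2\}^2$ has $Je=2$, so $\mu\le-1.8\alpha$. Then $m(ve,g)\le-0.7\alpha$ whenever $|e|\le1$. In case (b), some $e\in\{\pm1\}^2$ has $Je=-1$, so $\mu\ge0.8\alpha$. Then $m(v0,g)\ge0.7\alpha$.
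\end{proof}

\section{Stable Looped Padded Transformers Recognize Exactly $\NC$}

We now use gate names as key words. Padding supplies a block for every combination of a circuit level, a gate, and a query. Each block finds out which key its query selects and then acts as the corresponding wire, if there is one.

\begin{theorem}\label{thm:main}
Let $L\in\AC^d$ with $d\ge1$. There are a one-layer architecture of width $18$ with six heads, a nonempty open set $\Theta$ of weights, and an integer $k$ such that the following holds. For every $\theta\in\Theta$, every input $w$, every $N\ge(|w|+2)^k$, and every $T\ge kB^{d+1}$, every noisy run decides whether $w\in L$.
\end{theorem}

\begin{proof}
We describe a probe automaton that depends only on $L$. We then obtain $\Theta$ from Lemma~\ref{lem:realize}, with $\eta$ as small as Section~\ref{sec:address} requires. We choose $k$ last. Since $N\ge2^k$, we may assume that $N$ exceeds any fixed constant.

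\underline{Layout.} Take $c$ and $C_\ell$ from Section~\ref{sec:circuits}, and set
\[
\ell=\lfloor B/(50c)\rfloor,\qquad\lambda=c\ell,\qquad H=c\ell^d+1 .
\]
For large $k$, we have $|w|<2^\ell$ and $N\ge7^D$. Since $|\Gamma|=33^2\le2^{11}$, we can fix a surjection from $11$-bit strings onto $\Gamma$. A block reads the lowest $\lambda$ bits of its numeral as a key word $g$, the next $33\lambda$ bits as a string $v\in\Gamma^{3\lambda}$, and the remaining bits as its \emph{row}.

Rows appear from left to right, each row contains every pair $(g,v)$, and row $0$ contains all of $w$. Rows $0,\dots,H$ occupy $B(H+1)2^{34\lambda}\le N/2$ cells. The program below takes fewer than $N/2$ steps, so these cells stay inside the sequence as the frame moves. Blocks in later rows never send, listen, or accept. By causality, the last block behaves as if the sequence continued. Cells to the left of the first block stay idle, apart from position $0$.

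\underline{Timing.} Each block moves its numeral and its tokens into its left half, which serves as a controller. It places a port in the middle of its right half. Since $B\ge50\lambda$, the cells within distance $D$ of the port lie in the right half. They are used only to carry digits to the port and results back. Computing the parameters and preparing the words takes $O(B^2)$ steps.

All blocks have the same length, so they can follow a common timetable of \emph{slots}, each lasting $O(B)$ steps. In a slot, the controller updates its counters and may release one word into the port. Firing-squad synchronization, which takes linear time \citep{waksman}, lets the digits depart together. The timetable makes all ports fire simultaneously, no earlier than time $2D$, and clears the right half more than $D$ steps before the next firing. Definition~\ref{def:fire} is therefore satisfied whatever has been heard so far, and Lemma~\ref{lem:repeat} applies to every slot.

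\underline{Calibration.} Use one slot for each $j\in\{1,\dots,\lambda\}$, $b\in\{\pm1\}$, and $e\in\{\pm2\}^2$. In this slot, the blocks of row $0$ with $g_j=b$ send $g$, and every block in rows $1,\dots,H$ listens with $ve$. A listener calls $(j,b)$ \emph{silent} if it hears nothing in the four corresponding slots. It retires unless, for each $j$, exactly one of $(j,1)$ and $(j,-1)$ is silent. Otherwise it records the word $u$ for which each $(j,-u_j)$ is silent.

Next use one slot for each $e\in\{\pm1\}^2$, in which every block of row $0$ sends $g$ and the remaining blocks listen with $ve$. A block that hears in all four slots is \emph{tuned to $u$}, and the others retire. We claim:
\begin{enumerate}
\item[(i)] For all key words $g$ and $u$, each of rows $1,\dots,H$ has a block that holds $g$ and is tuned to $u$.
\item[(ii)] When a block tuned to $u$ later listens with $v0$, it hears if and only if an earlier block sends $u$ in that slot.
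\end{enumerate}
For (i), apply Lemma~\ref{lem:cover} to $u$. A block with the resulting $v$ hears exactly when $u$ is sent, so it becomes tuned to $u$.

For (ii), let $u'\ne u$. Then $u'_j=-u_j$ for some $j$, so $u'$ was sent in the four slots of a silent pair. Hence $m(ve,u')\le\zeta$ for all $e\in\{\pm2\}^2$. By Lemma~\ref{lem:guard}(a), $m(ve,u')<-\zeta$ whenever $|e|\le1$. This holds for every $u'\neq u$, yet the block heard in each of the last four slots. So $m(ve,u)\ge-\zeta$ for all $e\in\{\pm1\}^2$, and Lemma~\ref{lem:guard}(b) gives $m(v0,u)>\zeta$. Lemma~\ref{lem:repeat} now gives (ii).

Each tuned block then spends $O(B^2)$ steps determining the type of $g$ in $C_\ell$, whether $g$ is the output gate, and whether there is a wire from $u$ to $g$.

\underline{Reading the input.} Use $B$ slots. In the $j$th, each block of row $0$ whose $j$th token is a letter of $w$ sends the name of the corresponding true input gate. Tuned blocks in row $1$ listen with $v0$. Such a block becomes \emph{active} if $u=g$ and it hears at least once.

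\underline{Evaluating the circuit.} Use one slot for each $r=2,\dots,H$. The active blocks of row $r-1$ send $g$, and the tuned blocks of row $r$ listen with $v0$. A listener becomes active in the following cases:
\begin{itemize}
\item it hears, and $u=g$ is an input gate;
\item it hears, and $u$ feeds the OR gate $g$;
\item it does not hear, and $u$ feeds the NOT gate $g$.
\end{itemize}
Let $S_r$ be the set of words $g$ held by active blocks in row $r$. By (i) and (ii), $S_1$ is the set of true input gates. Likewise, $S_r$ is obtained by keeping the inputs and evaluating every other gate on the values given by $S_{r-1}$. By induction, $S_r$ is correct on all gates of depth less than $r$. So $S_H$ contains the output gate if and only if $w\in L$.

\underline{Output.} After the last slot, an active block in row $H$ that holds the output gate puts one cell into the accept state. All other cells halt in idle states. We also stipulate that any position that hears while not listening enters the accept state. By Lemma~\ref{lem:realize}(c), this rule is triggered only by an existing accept state. If $w\in L$, position $N$ therefore accepts one step later and remains accepting. Otherwise it remains idle.

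There are $8\lambda+4+B+H-1$ slots, so the program takes $O(B^{d+1})$ steps.
\end{proof}

The theorem also covers finite-precision softmax attention at low temperature (cf.\ \citealp{svete}). If scores are rounded to multiples of $N^{-2}$ and the inverse temperature is $N^3$, then the non-maximizers receive total weight at most $Ne^{-N}$, and the result is a noisy run.

We next prove the converse containment.

\begin{lemma}\label{lem:upper}
For $d\ge0$, $\Stable^d\subseteq\AC^d$.
\end{lemma}

\begin{proof}
Choose $\theta\in\Theta$ with dyadic entries. It suffices to simulate one noisy run. Round every sublayer output to $O(\log N)$ bits. Round each score to a multiple of $1/(2N)$ and add $j/(4N^2)$ to the score of position $j$, which makes every maximizer unique. Normalized vectors are bounded, so residual vectors grow at most linearly in $T$, and all stored numbers have $O(\log n)$ bits. Labels, arithmetic and square roots on such numbers, and the selection of a maximum are all first-order definable. Each loop is thus a first-order update, and there are $O(\log^dn)$ loops.
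\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:upper} together give our characterization.

\begin{theorem}\label{thm:nc}
For $d\ge1$, $\AC^d\subseteq\Stable^{d+1}\subseteq\AC^{d+1}$. Hence $\Stable^*=\NC$.
\end{theorem}

\section{Random Interpolators Length-Generalize on Exactly $\NC$}

Fix an architecture and a schedule. Let $\pi$ be a distribution on weights with an everywhere positive density, such as a Gaussian initialization. Let $W_n$ be the set of weights whose rounded run agrees with $L$ on all strings of length at most $n$, and let $W_\infty=\bigcap_nW_n$.

\begin{definition}[Length generalization]
Random interpolators \emph{length-generalize} on $L$ if $\pi(W_n)>0$ for all $n$ and $\pi(W_\infty\mid W_n)\to1$ as $n\to\infty$.
\end{definition}

This learner has no regularizer and no preference for simple weights. It must nevertheless be correct on every string of every length.

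\begin{theorem}\label{thm:learn}
The following are equivalent for a language $L$:
\begin{enumerate}
\item $L\in\NC$.
\item For some architecture and schedule, $W_\infty$ has positive Lebesgue measure.
\item For some architecture and schedule, random interpolators length-generalize on $L$.
\end{enumerate}
In that case, (2) and (3) hold for one layer of width $18$ with six heads whenever the feedforward width, $k$, and $d$ are sufficiently large, chosen in that order.
\end{theorem}

\begin{proof}
The sets $W_n$ decrease to $W_\infty$, so $\pi(W_n)\to\pi(W_\infty)$. The ratio $\pi(W_\infty)/\pi(W_n)$ therefore tends to $1$ if $\pi(W_\infty)>0$, and it is zero or undefined otherwise. Thus (2) and (3) are equivalent.

Assume (1). Take $\Theta$ from Theorem~\ref{thm:main} and a ball whose closure lies in $\Theta$. For large $k$, rounding a point of this ball leaves it in $\Theta$. Each operation introduces an error of at most $N^{-2}$, and the rest of its sublayer amplifies this by at most a constant before it reaches a score or an output. The rounded run is thus a noisy run with weights in $\Theta$. So the ball lies in $W_\infty$, which gives (2).

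Assume (2), with schedule $(k,d)$. By the Lebesgue density theorem, $W_\infty$ fills more than half of some dyadic cube. For all large $n$, this cube splits into polynomially many equal subcubes of side $2^{-2B}$. All weights in one subcube have the same rounded run on inputs of length $n$. More than half of the subcubes meet $W_\infty$, so a majority vote over them decides $L$. Given the rounded weights, each layer consists of arithmetic, maxima, and iterated addition, and so is computable in $\TC^0$. Running all subcubes in parallel shows that $L\in\TC^d\subseteq\NC$.
\end{proof}

Positive measure also yields a sample bound that does not depend on length, by the argument of \citet{buzaglo}. Draw $s$ labeled strings from any distribution, and sample weights from $\pi$ conditioned on fitting them. Weights with error above $\delta$ fit the sample with probability at most $(1-\delta)^s$, while the weights that fit always have mass at least $\pi(W_\infty)$. So the sampled transformer has error above $\delta$ with probability at most $(1-\delta)^s/\pi(W_\infty)$.

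Finally, padding cannot provide stability by itself. The following applies to exact runs, and hence to stable recognition. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:lower}
Fix any architecture. For almost every $\theta$, an exact run that decides $\{uu:u\in\{0,1\}^*\}$ on all inputs of even length $n$ must use $T=\Omega(\sqrt{\log n})$ loops, whatever the padded length $N=N(n)$.
\end{proposition}

\section{Conclusion}

The equivalence between looped padded transformers and $\NC$ does not require exactly tuned weights. In our model it holds on open sets of weights, and $\NC$ is also the class on which typical interpolating weights can generalize to all lengths. The mechanism is calibration at inference time. Padding supplies many candidate queries, and looping supplies the time to discover what each of them retrieves.

Two quantitative questions remain. Our construction spends $O(\log n)$ loops per circuit level, so Theorem~\ref{thm:nc} determines $\Stable^d$ only up to one level. We do not know whether $\Stable^d=\AC^d$ for large $d$. For copying, the least number of loops lies between $\Omega(\sqrt{\log n})$ and $O(\log^2n)$.

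\section*{Limitations}

\noindent\textbf{Learning.} Theorem~\ref{thm:learn} concerns random interpolators and makes no claim about gradient descent. The volume of our open sets is independent of the input length but extremely small, and the padding exponent is large. We give no rate for the convergence in Theorem~\ref{thm:learn}.

\medskip\noindent\textbf{Transformer Model.} We use hard attention, or softmax whose temperature falls polynomially with the length. We also use relative biases and labels whose block length depends on $N$. The weight errors are arbitrary within a ball, but they are the same at every position and in every loop, as they are for a stored model. Errors that vary during a run are tolerated only up to $1/N$.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Number the states $0,\dots,S-1$ so that the number of an initial state is the sum of a token number and a label number. Put $\varepsilon=1/(100S^2)$. Of the eight zero coordinates of $E$, six are \emph{scratch} coordinates. The other two are \emph{anchors}, with basis vectors $\mathbf e_0$ and $\mathbf e_1$.

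We first build an idealized layer. Its attention sublayer can read the constant $1$ and every coordinate of $x$ except the $\mathbf e_0$ coordinate. Its feedforward sublayer can read the constant $1$ and every coordinate except the $\mathbf e_1$ coordinate.

\underline{Attention.} There are six heads of dimension three. Five are local, with offsets $0,0,0,1,2$. A local head scores $j$ by its start flag, plus a bias of $2$ if $i-j$ equals the offset. With a margin of at least $1/2$, it selects the position at that offset, or position $0$ if there is none.

The heads with offset $0$ use seven of their nine value coordinates to erase the scratch coordinates and the $\mathbf e_1$ coordinate. The other two local heads copy into scratch the state and register of $i-1$ and the state of $i-2$.

The sixth head is the probe. It uses the query and key coordinates and zero biases, and it writes into scratch the average start flag $\bar f$ of its maximizers. Up to $\varepsilon$, we have $\bar f=1$ if $i$ does not hear, and $\bar f\in[0,1/2]$ if it does. With the ideal keys and queries, each comparison in (c) has margin at least $1$. On the sets $X_\sigma$, each score differs from its ideal value by less than $1/4$.

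\underline{Feedforward.} From the stored state numbers and $\bar f$, form the linear functional
\[
\nu=2(S^2\sigma_{i-2}+S\sigma_{i-1}+\sigma_i)+\bar f .
\]
Its error is at most $7S^2\varepsilon<1/10$. So the possible inputs to the transition function place $\nu$ in disjoint closed intervals $I_1<I_2<\cdots$.

When $\nu\in I_j$, we want the update $f_j$ that erases every readable coordinate and writes $E(\sigma^+,f(a))$. Here $a$ is the copied register, and $\sigma^+$ and $f$ are the state and rule for that transition. Each $f_j$ is affine. Put $f_0=0$, and choose $\tau_j$ strictly below $I_j$ and, for $j>1$, strictly above $I_{j-1}$. For a large constant $C$, the coordinatewise sum
\[
\sum_j\Bigl(\mathrm{ReLU}\bigl(C(\nu-\tau_j)+f_j-f_{j-1}\bigr)-\mathrm{ReLU}\bigl(C(\nu-\tau_j)\bigr)\Bigr)
\]
telescopes to the required update, and every preactivation has magnitude at least $1$. Give any surplus hidden units preactivation $-1$. The idealized layer now outputs exactly $E(\sigma^+,f(\reg(x_{i-1})))$.

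\underline{Normalization.} Let $\mathbf e$ be an anchor, let $h=R\mathbf e+x$ with $x$ bounded, and let $z$ be the normalization of $h$. Write $x_\perp$ for $x$ without its $\mathbf e$ coordinate. As $R\to\infty$,
\[
z_{\mathbf e}=\Bigl(1+\frac{x_\perp\cdot x_\perp+\varepsilon_0}{(R+x_{\mathbf e})^2}\Bigr)^{-1/2}=1+O(R^{-2}),\qquad Rz_\perp=x_\perp+O(R^{-1}),
\]
and both estimates hold together with their first two derivatives. So $z_{\mathbf e}$ and $Rz_\perp$ supply the readings assumed above.

Set $o=R\mathbf e_0$. Let a spare value coordinate of a head with offset $0$ add $R(\mathbf e_1-\mathbf e_0)z_{\mathbf e_0}$. Let one more hidden unit add $R(\mathbf e_0-\mathbf e_1)\mathrm{ReLU}(z_{\mathbf e_1})$. These terms move the offset to $R\mathbf e_1$ for the feedforward sublayer and then back again, with error $O(R^{-1})$. Alternating the anchors ensures that every coordinate is read and erased by some sublayer, so no error can accumulate unseen.

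Choose embeddings that give $h_i=o+E(\sigma_i,0)$, and read the output from the third key coordinate.

\underline{Perturbation.} Fix $R$ so large that the layer maps for positions that do not hear, and the probe's query and key maps, are $\eta/2$-close to their idealized versions, and so that all the margins above persist. Since no ReLU is near its kink, these finitely many maps are smooth jointly in the weights and the inputs, on a neighborhood of a compact set. They therefore stay $\eta$-close throughout a small open ball $\Theta$ around the chosen weights. This defines $F_{\sigma\sigma'\sigma''}$, $\qq$, and $\kk$.

When a position hears, its probe averages values that are each close to their idealized values, uniformly in the set of maximizers. By enlarging $R$ and then shrinking $\Theta$, we may assume that its next vector is within $\eta$ of the idealized one. We may also assume that the initial vectors lie in the sets $X_\sigma$ and that the readout keeps a margin of $1/2$.

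Finally, choose $C_0$ so that, for $N\ge C_0/\eta$, noise of size $1/N$ preserves all margins and changes a layer's output by at most $C_0/N$, given the probe's maximizers. The total error in a step is then at most $2\eta\le\varepsilon$, and the new ideal register lies in $[-3,3]^2$. So (a) follows by induction on time, and (b) and (c) hold at each step.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\underline{Generic weights have only trivial ties.} Call a \emph{pattern} a choice of input, padded length, depth, attended sets, and active ReLUs. There are countably many patterns. For a fixed pattern, every residual vector is a real-analytic function of the weights and does not depend on the parameters $Q,K,\beta$. It is not identically zero, since it equals its embedding when all output matrices vanish.

So for almost every choice of the other weights, all normalized vectors that can occur lie in a countable set $Z$ that excludes $0$ and does not depend on $Q,K,\beta$. For $z,z',z''\in Z$ with $z'\ne z''$, the equation $(Qz)\cdot K(z'-z'')=0$ defines a null set. So does equality of two scores from different bias buckets. Hence, for almost every $\theta$, all maximizers of a head carry the same normalized vector. The next vector at $i$ is then determined by the vectors at $i-2,i-1,i$ and the \emph{set} of vectors at positions up to $i-3$.

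\underline{Few distinct vectors occur.} Fix an input, and let $s$ be the number of token--label pairs. We claim that after $r$ layers, the positions $0,\dots,n/2$ split into $P_r=2^{O(r^2)}$ intervals, within each of which the vector at $i$ is a function of the tokens and labels at $i-2r,\dots,i$. This holds with $P_0=1$.

Given the claim for $r$, there are at most $V_r=P_rs^{2r+1}$ distinct vectors. Split off the first two positions of each interval as singletons, and begin a new interval three positions after the first occurrence of each vector. The resulting partition works for $r+1$. Thus $P_{r+1}\le3P_r+V_r$, which proves the claim.

\underline{Communication.} Give the first half of the input to Alice and the second half to Bob. For each layer, Alice lists the distinct vectors in her half. She describes each one by $O(1)$ indices into the previous list, namely its predecessor and the vector selected by each head. She also identifies the vectors at her last two positions and says which vectors occur before them. There are $O(T)$ layers, so her message has $2^{O(T^2)}$ bits.

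From this message, Bob can compute the vectors at all remaining positions, including the padding, and hence the output. Deciding whether the halves are equal requires $2^{n/2}$ distinct messages. So $2^{O(T^2)}\ge n/2$, and $T=\Omega(\sqrt{\log n})$.
\end{proof}

\end{document}
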